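# CONSTANT-DIFFICULTY POLICY GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy prompt selection in reinforcement learning with verifiable rewards (RLVR) has been justified by *global dominance*: its objective never falls below that of standard gradient flow. We ask what this requirement costs, and answer by finding the fastest prompt-conditioned flow. For a log-linear policy whose prompts share one skill direction, the minimum-time problem has a closed-form solution: train only on prompts of one fixed success probability. The failure rate after time $T$ is then of order $\log^2T/T^2$. With Gaussian features, the standard, greedy, and normalized greedy flows all have failure rate $(1+o(1))/T$, and no globally dominant flow does better. For general log-linear policies with a positive margin, we prove that selection can at most square the rate $1/T$, and that improving the exponent requires falling behind this rate earlier. We also determine the optimal exponents under bounded features, few-shot training, and finite candidate pools.

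## 1 INTRODUCTION

RLVR maximizes a population objective $J(\theta)=\mathbb E_{x\sim d_0}[J_x(\theta)]$, where $J_x$ is the success probability on prompt $x$. Anonymous [2026] treats the training prompt as a control and studies the *greedy flow*

$$\dot\theta_t=\nabla J_{x_t}(\theta_t),\qquad x_t\in\arg\max_x\,\langle\nabla J(\theta_t),\nabla J_x(\theta_t)\rangle. \tag{1}$$

That work gives conditions under which this flow and a normalized version of it stay ahead of the vanilla flow $\dot\theta=\nabla J$ at all times. It attributes the normalized gain to *orthogonal steering*, meaning motion that leaves $J$ unchanged now and speeds up progress later. This suggests two questions: (1) how much can steering gain under the best possible selection rule? and (2) how much of that gain is available to a flow that must always stay ahead?

We answer both for policies whose log-odds of success are linear, $J_x(\theta)=\sigma(\langle a_x,\theta\rangle)$, with $\sigma$ the logistic function. Suppose every feature $a_x$ has component one along a shared unit direction $u$. Then, for any number $h$,

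$$\langle a_x,\theta\rangle=h\quad\Longrightarrow\quad\langle\nabla J_x(\theta),u\rangle=\sigma'(h),\qquad\langle\nabla J_x(\theta),\theta-hu\rangle=0. \tag{2}$$

A flow that trains only on prompts of log-odds $h$ therefore advances along $u$ at constant speed while staying on a sphere centered at $hu$. Started at the origin, it ends at the opposite pole $2hu$. It reaches failure rate about $e^{-2h}$ while training at failure rate about $e^{-h}$, where gradients are much larger. We show that this detour is exactly optimal. Our contributions are as follows:

- **The fastest flow.** Sec. 4 solves the minimum-time problem in closed form. The optimal rule holds difficulty constant and attains failure rate $\Theta(\log^2T/T^2)$.
- **The cost of global dominance.** Sec. 5 shows that greedy flows, and all globally dominant flows, match vanilla in rate and leading constant for Gaussian features. An integral inequality extends the obstruction to general features with a positive margin.
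- **Restricted selectors.** Sec. 6 gives the sharp exponent $2-R^{-2}$ for features of norm at most $R$, the sharp exponent $1+\cos^{N+1}\frac{\pi}{N+1}$ for $N$ prompts used in sequence, and the optimal exponent for every polynomial pool size.

## 2 PRELIMINARIES

**Preliminaries and Related Work.** We use the control set and cumulative-learning-rate clock of Anonymous [2026]. The closest earlier formulation is time-optimal machine teaching [Lessard et al., 2019], which derives necessary conditions for least squares and computes optimal sequences numerically. The closest earlier phenomenon is the acceleration of logistic regression by large step sizes [Wu et al., 2024]. That gain disappears on our clock, whereas ours comes from the choice of prompts alone. App. A discusses these works, fixed-difficulty curricula, and the classical arguments that we reuse.

## 3 Prompt-Conditioned Dynamics and the Minimum-Time Problem

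Write $m_x(\theta)=\langle a_x,\theta\rangle$ for the log-odds and $L=1-J$ for the failure rate. Then

$$\nabla J_x(\theta)=\frac{a_x}{c(m_x(\theta))},\qquad c(m):=\frac1{\sigma'(m)}=2+2\cosh m. \tag{3}$$

**The Flows.** A *flow* is a locally absolutely continuous curve from a fixed $\theta_0$ such that, for almost every $t$,

$$\dot\theta_t\in\overline{\mathrm{conv}}\big(\{0\}\cup\{\nabla J_x(\theta_t):x\in\mathcal X\}\big). \tag{4}$$

It may switch prompts, mix them, or pause. Let $L^*(T)$ be the infimum of $L(\theta_T)$ over all flows. A flow is *dominant on $[0,T]$* if $J(\theta_t)\ge J(\theta^{(e)}_t)$ for all $t\le T$, where $\theta^{(e)}$ is the vanilla flow.

**The Greedy Flows.** Call $\langle\nabla J,\nabla J_x\rangle$ the *score* of $x$, and let $W=\|\nabla J\|^2$ be its mean. We consider three greedy rules.

- The velocity of a *greedy* flow lies in the closed convex hull of the highest-scoring gradients.
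- A *normalized greedy* flow rescales such a velocity so that $\dot J=W$.
- The *best-of-$B$* flow follows the expected highest-scoring gradient among $B$ independent prompts, with uniform tie-breaking. Vanilla is the case $B=1$.

All are flows with $\dot J\ge W$. Our statements apply to every solution, so uniqueness is not needed.

**Our Formal Assumptions.** The general bounds use the first assumption. The exact solutions use the second, which is a special case.

**Assumption 1** (Positive Margin). *There is a unit vector $u\in\mathbb R^{1+k}$, $k\geq1$, with $\langle a_x,u\rangle\ge1$ for every $x$.*

We write $\theta=(z,y)$, where $z=\langle\theta,u\rangle$ and $y\in\mathbb R^k$ is the orthogonal part. Along every flow, $z$ is nondecreasing. Any other positive margin reduces to this case by rescaling parameters and time.

**Assumption 2** (Shared Skill). *The features are $a_x=(1,\xi_x)$, the law of $\xi$ is symmetric about zero, and every point of its support is an available prompt.*

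The *Gaussian model* takes $\xi\sim\mathcal N(0,I_k)$. The *ball model* takes $\xi$ uniform in the ball of radius $S$, so that $\|a_x\|\le R:=\sqrt{1+S^2}$.

## 4 The Fastest Flow Holds Difficulty Constant

**Theorem 1** (Minimum Time). *Under Assump. 2, suppose that $\xi$ has support $\mathbb R^k$. Let $z_1\ge\|\theta_0\|$ and $z_1>z_0$. The least time in which a flow can reach $J\ge\sigma(z_1)$ is*

$$T^*=\frac{z_1-z_0}{\sigma'(\bar m)},\qquad\text{where}\quad\bar m=\frac{z_1^2-\|\theta_0\|^2}{2(z_1-z_0)}. \tag{5}$$

*There is a flow on $[0,T^*]$ that, at almost every time, trains only on prompts with $J_x(\theta_t)=\sigma(\bar m)$ and does not pause. Every such flow is optimal. Consequently, as $T\to\infty$,*

$$L^*(T)=\big(4e^{z_0}+o(1)\big)\frac{\log^2T}{T^2}. \tag{6}$$

The proof is in App. C. Per unit increase of $z$, a prompt of log-odds $m$ adds $m$ to $\|\theta\|^2/2$ and takes time $c(m)$. Reaching the target forces the average of $m$ to be at least $\bar m$. Since $c$ is convex, constant $m$ is the cheapest way to do so.

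**Interpretation.** The optimal rule selects by success probability and computes no gradient inner products. When all prompts start equally hard ($y_0=0$), we have $\bar m=(z_0+z_1)/2$. The training odds are then the geometric mean of the initial and target odds. For example, to go from success rate $\epsilon$ to $1-\epsilon$, it is optimal to train at success rate exactly $1/2$. This takes time $8\log\frac{1-\epsilon}{\epsilon}$, while vanilla takes $(2+o(1))/\epsilon$.

## 5 The Cost of Global Dominance

### 5.1 Greedy and Dominant Flows Match Vanilla

The optimal flow builds up $\|y\|$ and later converts it into progress along $u$. When $z>0$, building up $\|y\|$ lowers the current objective. Greedy flows never do so, and dominant flows cannot do enough of it to matter.

**Theorem 2** (No Asymptotic Gain). *In the Gaussian model or the ball model, the following hold for every $\theta_0$.*

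*(a) Every vanilla, greedy, normalized greedy, or best-of-$B$ flow on $[0,\infty)$ satisfies $tL(\theta_t)\to1$. If $\theta_0=0$, these flows coincide and satisfy $y=0$, $\dot z=\sigma'(z)$.*

*(b) The infimum of $L(\theta_T)$ over flows dominant on $[0,T]$ is $(1+o(1))/T$.*

Part (b) allows the selector to know the model and the horizon. In the Gaussian model, dominance alone therefore costs a factor of order $T/\log^2T$ in failure rate. The proof in App. D.1 tracks the distance from $\theta_t$ to the moving point $(\log t-1)u$. This distance can grow only while $z_t<\log t$.

### 5.2 Falling Behind Is Necessary in General

The same distance gives a bound that needs neither symmetry nor a common skill component. Let $\ell(t)=\log(1/L(\theta_t))$, so that the rate $1/t$ corresponds to $\ell(t)=\log t$.

**Theorem 3** (Lead and Lag). *Under Assump. 1, suppose that $u$ lies in the closed convex hull of the support of the feature law. Uniformly over all flows, as $T\to\infty$,*

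$$\big(\ell(T)-\log T\big)_+^2\le2\int_1^T\big(\log t-\ell(t)\big)\frac{\mathrm dt}{t}+o(\log^2T). \tag{7}$$

*The same holds for log-linear softmax policies with one correct and $Q$ incorrect responses per prompt, when the assumptions are imposed on the correct-minus-incorrect feature differences.*

The condition on $u$ says that the margin is exactly one. The proof is in App. D.2. On a log-log plot, Eq. 7 bounds the squared final lead over $1/t$ by twice the net area by which the flow previously lagged. It has two immediate consequences:

- Since $\ell\ge0$, every flow has $L(\theta_T)\ge T^{-2-o(1)}$.
- If $L(\theta_t)\le C/t$ throughout $[1,T]$, for a fixed $C$, then $L(\theta_T)\ge T^{-1-o(1)}$.

Thm. 1 shows that the constant $2$ in Eq. 7 cannot be lowered.

## 6 Sharp Exponents for Restricted Selectors

The flow of Thm. 1 uses infinitely many prompts, including rare ones with large features. We now restrict each of these resources.

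### 6.1 Bounded Features and Few-Shot Flows

A flow is *$N$-shot* if $[0,T]$ splits into at most $N$ intervals, on each of which it uses a single prompt, with pauses allowed. Put

$$\beta_N=1+\cos^{N+1}\frac{\pi}{N+1}.$$

**Theorem 4** (Bounded and Few-Shot Selection). *Under Assump. 1, let $T\ge1$.*

*(a) If $\|a_x\|\le R$ for all $x$, with $R>1$, every flow has $z_T\le(2-R^{-2})\log T+C$. Here $C$ depends only on $R$ and $\|\theta_0\|$.*

*(b) Every $N$-shot flow has $z_T\le\beta_N\log T+N+\|\theta_0\|$.*

*(c) Both coefficients are sharp. In the ball model with fixed $R$ and $\theta_0=0$, let $T,k\to\infty$ with $\log T=o(k)$. Then*

$$L^*(T)=T^{-(2-R^{-2})+o(1)}. \tag{8}$$

*If $R\sin\frac\pi{N+1}\ge1$, the optimal failure rate among $N$-shot flows is $T^{-\beta_N+o(1)}$.*

In the setting of (c), every greedy flow has failure rate $(1+o(1))/T$ by Thm. 2(a). Two well-chosen prompts used in sequence achieve exponent $9/8$, and three achieve $5/4$. The proof in App. E.1 replaces the arc of Thm. 1 by a truncated arc or a polygon.

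### 6.2 Finite Candidate Pools

A *pool-$B$ flow* has velocity $\int\nabla J_x\,\mathrm d\mu_t(x)$, where $\mu_t$ has mass at most one and $\mu_t\le B\,d_0$. Any rule that selects among $B$ independent prompts satisfies this constraint. Conversely, rejection sampling draws from any probability measure satisfying it with $B$ candidates on average.

**Theorem 5** (Pool Size). *In the Gaussian model with fixed $k$ and $\theta_0=0$, let $B=T^\nu$ for fixed $\nu>0$. The optimal failure rate among pool-$B$ flows is $T^{-\alpha(\nu)+o(1)}$, where*

$$\alpha(\nu)=\begin{cases}1+\nu,&\nu\le1/2,\\[2pt]2-\dfrac1{4\nu},&\nu\ge1/2.\end{cases} \tag{9}$$

Up to subpolynomial factors, the gain is thus linear in the pool size until $B=\sqrt T$, after which returns diminish. The proof is in App. E.2.

## 7 Conclusions, Discussions, and Limitations

**Conclusion.** For log-linear policies with a positive margin, prompt selection can square the failure rate $1/T$ and cannot improve the exponent further. In the shared-skill model, constant difficulty is exactly optimal. Any improvement of the exponent requires a period of lagging behind $1/t$, so a learning curve that stays above the baseline can be far from the best one.

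**The Role of Rare Prompts.** Acceleration requires prompts that become much harder than average as $y$ moves. On a fixed finite bank, $\|\nabla J\|\le RL$ and $\|\nabla J_x\|\le RL/d_0(x)$. Hence $\frac{\mathrm d}{\mathrm dt}(1/L)\le R^2/\min_xd_0(x)$, and the improved exponents cannot persist indefinitely.

**Scope.** We assume linear logits and exact per-prompt gradients, count time as cumulative learning rate, and report no experiments. Thm. 2 is asymptotic and leaves room for the finite-horizon gains measured by Anonymous [2026]. All statements concern flows in the sense of Eq. 4. With unbounded features, a discrete oracle can pick ever larger features as its step size shrinks, and its limit need not be such a flow. This cannot happen in the ball model, where the separation already holds.

## REFERENCES

[1] Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21, 1980.

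[2] Anonymous. Greedy-prompt policy gradient flow. Under review at ICLR 2027, 2026.

[3] S. Bae et al. Online difficulty filtering for reasoning oriented reinforcement learning. arXiv:2504.03380, 2025.

[4] S. Fan, A. Abdollahpoorrostam, and M. Jaggi. OptiSelect: How does the optimizer shape data curriculum? arXiv:2610.03432, 2026.

[5] R. Heckel, M. Soltanolkotabi, and C. Thrampoulidis. Asymmetric prompt weighting for reinforcement learning with verifiable rewards. arXiv:2602.11128, 2026.

[6] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[7] L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. In *AISTATS*, 2019.

[8] W. Liu et al. Iterative machine teaching. In *ICML*, 2017.

[9] F. Mignacco and F. Mori. A statistical physics framework for optimal learning. arXiv:2507.07907, 2025.

[10] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

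[11] R. C. Wilson, A. Shenhav, M. Straccia, and J. D. Cohen. The eighty five percent rule for optimal learning. *Nature Communications*, 10, 2019.

[12] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. In *COLT*, 2024.

[13] N. Yang, W. Du, W. Sun, S. Welleck, and Y. Yang. GradAlign: Gradient-aligned data selection for LLM reinforcement learning. arXiv:2602.21492, 2026.

## A Other Related Work

**Optimal Teaching.** Liu et al. [2017] choose examples greedily to approach a target parameter. Lessard et al. [2019] pose the corresponding minimum-time problem and show numerically that greedy teaching can be much slower than a circuitous path. One regime of their least-squares analysis holds the prediction on the teaching example constant, a precedent for Thm. 1. Mignacco & Mori [2025] compute optimal curricula in teacher-student models. Our results give an explicit global optimum, sharp exponents, and a lower bound for all dominant schedules.

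**Difficulty and Alignment.** Training at fixed difficulty is an established idea. Wilson et al. [2019] derive a fixed accuracy by maximizing the instantaneous rate of learning, and Bae et al. [2025] motivate intermediate pass rates in RLVR. Heckel et al. [2026] minimize training time over weightings of a scalar success-rate equation. In Thm. 1, the best difficulty depends on the target and comes from a constraint on the whole trajectory. Gradient-alignment methods [Yang et al., 2026; Fan et al., 2026] are analyzed through one-step improvement.

**Separable Classification.** Wu et al. [2024] obtain loss $O(\log^2K/K^2)$ in $K$ steps of size $\Theta(K)$, and an $\Omega(1/K)$ lower bound on an example when the loss is monotone. Their cumulative learning rate is $T=\Theta(K^2)$, so their upper bound reads $\tilde O(1/T)$ on our clock.

**Borrowed Arguments.** Tracking $\langle\theta,u\rangle$ together with $\|\theta\|^2$ goes back to Novikoff [1962]. The comparator $(\log T)u$ is used by Ji & Telgarsky [2018]. The cosine product in Thm. 4 is the classical one for a chain of projections, familiar from polarizers and repeated quantum measurement [Aharonov & Vardi, 1980].

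## B Proofs: Base Properties

Any non-strict linear inequality satisfied by $0$ and by every $\nabla J_x(\theta)$ also holds for the velocity of a flow. We use this without further comment. Derivatives along flows are taken almost everywhere, and $C$ denotes a constant that may change between lines.

**Distance to Points on the Axis.** Under Assump. 1, for $h\ge0$,

$$\langle\nabla J_x,\theta-hu\rangle\le\sigma'(m_x)(m_x-h)\le e^{-m_x}(m_x-h)_+\le e^{-h-1}. \tag{10}$$

Take $h=\log T$ with $T\ge1$. For $0\le s\le t\le T$, integration gives

$$\|\theta_t-hu\|^2\le\|\theta_s-hu\|^2+1,\qquad\|\theta_t\|\le2\log T+\|\theta_0\|+1. \tag{11}$$

Next put $\lambda_t=z_t-\log t$ and

$$E(t)=\tfrac12\|\theta_t-(\log t-1)u\|^2=\tfrac12(1+\lambda_t)^2+\tfrac12\|y_t\|^2.$$

For $t\ge3$, Eq. 10 with $h=\log t-1$ gives $\dot E\le1/t-(1+\lambda_t)/t$. Hence

$$E(t)\le E(s)-\int_s^t\lambda_\tau\frac{\mathrm d\tau}\tau,\qquad3\le s\le t. \tag{12}$$

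**Symmetry.** Under Assump. 2, averaging over $\pm\xi$ gives

$$J(z,y)=\frac12+\frac12\,\mathbb E\,\frac{\sinh z}{\cosh z+\cosh\langle\xi,y\rangle},\qquad\text{so}\qquad L(z,y)\ge\sigma(-z_+). \tag{13}$$

## C Proofs: The Fastest Flow

**The Lower Bound.** Note that $z_1>0$ and $0\le\bar m\le(z_0+z_1)/2<z_1$. Define

$$V(\theta)=\big(c(\bar m)-\bar m\,c'(\bar m)\big)z+\tfrac12c'(\bar m)\|\theta\|^2.$$

By convexity of $c$, every prompt satisfies

$$\langle\nabla V,\nabla J_x\rangle=\frac{c(\bar m)+c'(\bar m)(m_x-\bar m)}{c(m_x)}\le1.$$

By Eq. 13, a flow reaching $J\ge\sigma(z_1)$ must have reached $z=z_1$, say at time $t_1$. Since $\|\theta_{t_1}\|^2\ge z_1^2$ and $c'(\bar m)\ge0$,

$$t_1\ge V(\theta_{t_1})-V(\theta_0)\ge\big(c(\bar m)-\bar m\,c'(\bar m)\big)(z_1-z_0)+\tfrac12c'(\bar m)\big(z_1^2-\|\theta_0\|^2\big)=T^*.$$

**Attainment.** Let $r=z_1-\bar m$. The definition of $\bar m$ gives $\|\theta_0-\bar mu\|=r$. Choose a unit vector $n\in\mathbb R^k$ with $y_0=\|y_0\|n$, and set

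$$z_t=z_0+\sigma'(\bar m)t,\qquad y_t=\sqrt{r^2-(z_t-\bar m)^2}\;n,\qquad\xi_t=\frac{\bar m-z_t}{\|y_t\|}\,n.$$

The curve $(z_t,y_t)$ is absolutely continuous on $[0,T^*]$, and $y_t\ne0$ in the interior. There the prompt $\xi_t$ has log-odds $\bar m$, and $\dot\theta_t=\sigma'(\bar m)(1,\xi_t)$ is its gradient. This proves existence.

By Eq. 2, any flow training at log-odds $\bar m$ without pausing has $\dot z=\sigma'(\bar m)$ and preserves $\|\theta-\bar mu\|$. At time $T^*$ it therefore has $z=z_1$ and $y=0$, where $J=\sigma(z_1)$.

**The Rate.** The time $T^*$ is continuous and strictly increasing in $z_1$, and tends to infinity. Thus $L^*(T^*)=\sigma(-z_1)$. As $z_1\to\infty$, we have $\bar m=(z_0+z_1)/2+o(1)$, so $T^*\sim z_1e^{(z_0+z_1)/2}$. Therefore $z_1\sim2\log T^*$ and $e^{-z_1}\sim e^{z_0}z_1^2/(T^*)^2$, which is Eq. 6. ∎

## D Proofs: The Cost of Global Dominance

### D.1 Proof of Theorem 2

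The first three steps concern the flows in part (a), all of which satisfy $\dot J\ge W$. Write $J_z=\partial_zJ=\mathbb E\,\sigma'(m_x)>0$.

**The Skill Coordinate Diverges.** Suppose that $z_t$ stays bounded. In both models, $\Pr(|\langle\xi,y\rangle|\le1)\ge1/(C(1+\|y\|))$. Hence $J_z\ge1/(C(1+\|y\|))$ along the flow. Eq. 11 then gives $\dot J\ge J_z^2\ge1/(C\log^2t)$ for large $t$, contradicting $J\le1$. So $z_t\to\infty$.

**The Orthogonal Part Does Not Grow.** Let $z>0$ and $y\neq0$. By rotation invariance and Eq. 13, $\nabla J=(J_z,-\kappa y)$ for some $\kappa\ge0$. A prompt with $\langle\xi,y\rangle=v$ therefore has score

$$\sigma'(z+v)(J_z-\kappa v).$$

For $v>0$, we have $\sigma'(z-v)>\sigma'(z+v)$ and $J_z+\kappa v\ge|J_z-\kappa v|$. The mirror prompt $-\xi$ thus has a strictly larger score. Every maximizer has $v\le0$, so $\langle\dot y,y\rangle\le0$ for greedy and normalized greedy flows.

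For the best-of-$B$ flow, the winner's density with respect to $d_0$ is a nondecreasing function of its score. Writing it as $\omega(v)$, we get $\omega(-v)\ge\omega(v)$ for $v>0$. By symmetry,

$$\langle\dot y,y\rangle=\mathbb E\big[\omega(v)\,\sigma'(z+v)\,v\big]\le0.$$

In all cases $\|y\|$ is nonincreasing once $z>0$.

If $\theta_0=0$, then $\dot J\ge W>0$ and Eq. 13 give $z_t>0$ for all $t>0$. Hence $y\equiv0$. On this axis all scores equal $W$, and $\dot z=\sigma'(z)$. This proves the second claim of (a).

**A Rate at All Large Times.** For bounded $y$ and $z\ge0$,

$$e^{-z}/2\le L\le Ce^{-z},\qquad L-J_z=\mathbb E\,\sigma(-m_x)^2\le Ce^{-2z}.$$

Thus $L\to0$ and $\frac{\mathrm d}{\mathrm dt}(1/L)\ge(J_z/L)^2\ge1-CL$. This first gives $L=O(1/t)$. Integrating again gives constants $C_0,t_0$ such that

$$1/L(\theta_t)\ge t-C_0\log t\qquad(t\ge t_0). \tag{14}$$

A flow dominant on $[0,T]$ inherits Eq. 14 on $[t_0,T]$, with the constants of the vanilla flow.

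**This Rate Cannot Be Improved.** Consider any flow satisfying Eq. 14 on $[t_0,T]$. We show that $TL(\theta_T)\ge1-o(1)$, uniformly over such flows. This completes both (a) and (b).

Enlarge $t_0\ge3$ so that the right side of Eq. 14 exceeds $t/2+2$ for all $t\geq t_0$. By Eq. 13, $z_t>0$ and $1+e^{z_t}\ge t-C_0\log t$. Hence

$$\lambda_t\ge-C\frac{\log t}{t}\qquad(t_0\le t\le T). \tag{15}$$

Eq. 11 bounds $E(t_0)$, so Eqs. 12 and 15 give $E\le C$ on $[t_0,T]$. Applying Eq. 12 again gives $\int_{\sqrt T}^T\lambda_t\,\mathrm dt/t\le C$. Some $\tau\in[\sqrt T,T]$ therefore has $\lambda_\tau\le2C/\log T$. Together with Eq. 15, this means $\lambda_\tau=o(1)$.

At time $\tau$, the vector $y$ is bounded because $E$ is. Use $\sigma(-m)\ge e^{-m}-e^{-2m}$ and

$$\mathbb Ee^{-\langle\xi,y\rangle}=\mathbb E\cosh\langle\xi,y\rangle\ge1+\tfrac12\mathbb E[\xi_1^2]\,\|y\|^2.$$

With Eq. 14, these yield

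$$1+o(1)\ge\tau L(\theta_\tau)\ge e^{-\lambda_\tau}\big(1+\tfrac12\mathbb E[\xi_1^2]\,\|y_\tau\|^2-o(1)\big).$$

So $y_\tau=o(1)$ and $E(\tau)=\frac12+o(1)$. Eqs. 12 and 15 now give $E(T)\le\frac12+o(1)$, which forces $\lambda_T\le o(1)$. Finally, Eq. 13 gives $TL(\theta_T)\ge T/(1+Te^{\lambda_T})\ge1-o(1)$. ∎

### D.2 Proof of Theorem 3

**From Skill to Failure Rate.** Fix $\delta>0$. Choose finitely many points in the feature support that have a convex combination within $\delta$ of $u$. For every $\theta$, one of these points has inner product at most $z+\delta\|\theta\|$ with $\theta$. The $\delta$-ball around each point has mass at least some $p_\delta>0$. Therefore

$$L(\theta)\ge p_\delta\,\sigma(-z-2\delta\|\theta\|). \tag{16}$$

Since $z_t\ge z_0$, this gives $\ell(t)\le z_t+2\delta\|\theta_t\|+C_\delta$. By Eq. 11, and since $\delta$ is arbitrary, $\ell(t)\le z_t+o(\log T)$ uniformly over flows and over $t\le T$.

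Eq. 12 gives

$$(z_T-\log T+1)^2\le2E(3)+2\int_3^T(\log t-z_t)\frac{\mathrm dt}t.$$

Both $E(3)$ and the contribution of $[1,3]$ to Eq. 7 are bounded. Substituting $z_t\ge\ell(t)-o(\log T)$ and using $z_T=O(\log T)$ proves Eq. 7.

**Softmax Policies.** With feature differences $a_{x1},\dots,a_{xQ}$, the log-odds are $m_x=-\log\sum_je^{-\langle a_{xj},\theta\rangle}$. Their gradient is $\sum_jq_ja_{xj}$, where $q_j=e^{m_x-\langle a_{xj},\theta\rangle}$ sums to one. Hence

$$\langle\nabla m_x,u\rangle\ge1,\qquad\langle\nabla m_x,\theta\rangle=m_x-\sum_jq_j\log q_j\le m_x+\log Q.$$

The bound in Eq. 10 becomes $Qe^{-h-1}$. Eqs. 11 and 12 then hold with $\log(QT)$ and $\log(Qt)$ in place of $\log T$ and $\log t$, which changes Eq. 7 by $O(\log T)$. Eq. 16 still holds because $m_x\le\langle a_{xj},\theta\rangle$ for every $j$. ∎

## E Proofs: Restricted Selectors

**Planar Paths.** The constructions start from $\theta_0=0$ under Assump. 2. Fix a unit vector $n\in\mathbb R^k$. A graph $y=f(z)n$ is traced by training on the prompt $\xi=f'(z)n$, whose log-odds are $m=z+ff'$. This takes time $\int c(m)\,\mathrm dz$. Put

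$$M=\log T-2\log\log T.$$

If $0\le z\le2M$ and $0\le m\le M$ along the path, the time is at most $2Mc(M)=o(T)$. The flow then pauses until $T$.

For $\beta\in(0,1]$, $S>0$, and $R^2=1+S^2$, define the path $\Gamma(\beta,S)$ in three pieces:

1. Follow the axis to $z=(1-\beta)M$.
2. Follow slope $S$ to $z=M-\beta MS^2/R^2$.
3. Follow the upper arc of the circle of radius $\beta MS/R$ about $Mu$ to the endpoint

$$z=M\Big(1+\frac{\beta S^2}{R^2}\Big),\qquad f=\frac{\beta MS}{R^2}. \tag{17}$$

On the first two pieces $m$ increases from $0$ to $M$, and on the arc $m=M$. Throughout, $|f'|\le S$ and $0\le f\le M$.

### E.1 Proof of Theorem 4

Let $h=\log T$.

**Bounded Features.** Put $S=\sqrt{R^2-1}$. The orthogonal part of each feature has norm at most $S$, so $\|\dot y\|\le S\dot z$. If $h\le R^2\|\theta_0\|$, the claim follows from Eq. 11. If $z_T\le h+R^2$, it is immediate. Otherwise there is a time $s\le T$ with $z_s=h/R^2$. At that time $\|y_s\|\le Sh/R^2+C$ and $z_s-h=-hS^2/R^2$. Eq. 11 gives

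$$\|\theta_T-hu\|\le\|\theta_s-hu\|+1\le hS/R+C. \tag{18}$$

The function $b(\theta)=z-S\|y\|$ is $R$-Lipschitz and starts below $h$. Whenever $b\ge h$, every prompt has $m_x\ge h$, so $\|\dot\theta\|\le R/T$. Hence $b(\theta_T)\le h+R^2$.

With $\zeta=z_T-h-R^2>0$, this says $\|y_T\|\ge\zeta/S$. It follows that $\|\theta_T-hu\|\ge\zeta R/S$. Comparing with Eq. 18 yields $\zeta\le hS^2/R^2+C$, which proves (a).

**Few-Shot Flows.** Let $v_0=\theta_0-hu$, and let $v_j$ be the value of $\theta-hu$ after the $j$-th interval. Write

$$D(v)=\{v':\langle v'-v,v'\rangle\le0\}$$

for the ball with diameter $[0,v]$. We first show that $v_j$ lies within distance one of $D(v_{j-1})$.

During the interval, $\theta$ moves along a single feature $a$, whose log-odds $m$ are nondecreasing. Let $v'$ be the value of $\theta-hu$ when $m\ge h$ first holds, or at the end of the interval if it never does. Either $v'=v_{j-1}$, or $v'-v_{j-1}$ is a positive multiple of $a$ and $\langle a,v'\rangle\le m-h\le0$. In both cases $v'\in D(v_{j-1})$.

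In the rest of the interval, $e^m$ starts at or above $T$ and grows at rate at most $\|a\|^2$. The remaining displacement is therefore at most $\log(1+\|a\|^2)/\|a\|\le1$.

The Hausdorff distance between $D(v)$ and $D(w)$ is at most $\|v-w\|$. By induction, there are points $w_0=-hu$ and $w_j\in D(w_{j-1})$ with $\|w_j-v_j\|\le\|\theta_0\|+j$.

Suppose that $\langle w_N,u\rangle>0$, since otherwise (b) already follows. Then all $w_j$ are nonzero. Let $\phi_j$ be the angle between $w_{j-1}$ and $w_j$, and let $\phi_{N+1}$ be the angle between $w_N$ and $u$. These angles are acute and sum to at least $\pi$. Also $\|w_j\|\le\|w_{j-1}\|\cos\phi_j$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,

$$\langle w_N,u\rangle\le h\prod_{j=1}^{N+1}\cos\phi_j\le h\cos^{N+1}\frac\pi{N+1}.$$

This proves (b).

**Sharpness.** The lower bounds on $L$ in (c) follow from (a), (b), and Eq. 13, whose constants do not depend on $k$.

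For the upper bounds, a coordinate of a uniform unit vector in $\mathbb R^k$ has $2j$-th moment at most $(2j-1)!!/k^j$. In the ball model, therefore,

$$L(z,y)\le\mathbb Ee^{-m_x}\le\exp\Big(-z+\frac{S^2\|y\|^2}{2k}\Big).$$

When $\|y\|\le M$ and $\log T=o(k)$, this is $e^{-z}T^{o(1)}$. The path $\Gamma(1,S)$ and Eq. 17 give Eq. 8.

For $N$ prompts, put $\phi=\pi/(N+1)$ and follow the polygon with vertices

$$(z_j,f_j)=(M,0)+M\cos^j\!\phi\;(-\cos j\phi,\ \sin j\phi),\qquad j=0,\dots,N.$$

Its $j$-th edge has slope $\cot j\phi$. Since $|\cot j\phi|\le\cot\phi\le S$, that edge is traced by one available prompt. Its log-odds increase from $M-M\cos^{j-1}\!\phi\,\sin\phi/\sin j\phi\ge0$ to $M$. The polygon thus takes time $o(T)$, and it ends at $z=\beta_NM$ with $f\le M$. ∎

### E.2 Proof of Theorem 5

**The Lower Bound on Failure.** Let $p=\max(1,2\nu)$ and $b(\theta)=z-p\|y\|^2/2$. Hölder's inequality and a Gaussian change of mean give

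$$\|\dot\theta\|\le\int\|a_x\|e^{-m_x}\,\mathrm d\mu_t\le\Big(B\,\mathbb E\big[\|a_x\|^pe^{-pm_x}\big]\Big)^{1/p}\le C(1+\|y\|)B^{1/p}e^{-b}.$$

We have $\|\nabla b\|\le1+p\|y\|$, and Eq. 11 gives $\|y\|=O(\log T)$. Hence $\frac{\mathrm d}{\mathrm dt}e^b\le CB^{1/p}\log^2T$. At time $T$,

$$b\le\big(1+\nu/p+o(1)\big)\log T,\qquad z\le2\log T+1.$$

Suppose first that $z\ge\|y\|^2$. Another change of mean gives

$$L\ge\tfrac12\,\mathbb E\big[e^{-m_x}\mathbf 1\{m_x\ge0\}\big]\ge\tfrac14e^{-z+\|y\|^2/2}.$$

Therefore

$$\ell(T)\le\Big(1-\frac1p\Big)z+\frac bp+\log4\le\Big(2-\frac1p+\frac\nu{p^2}+o(1)\Big)\log T=\big(\alpha(\nu)+o(1)\big)\log T.$$

If instead $z<\|y\|^2$, then

$$L\ge\tfrac12\Pr(m_x\le0)\ge\tfrac12\Pr\big(\mathcal N(0,1)\ge\sqrt{z_+}\big)\ge T^{-1-o(1)},$$

which is stronger than required.

**The Construction.** Fix $0<\nu'<\nu$, and take $S=\sqrt{2\nu'\log T}$ and $\beta=\min(1,2\nu')$. We trace $\Gamma(\beta,S)$ with admissible mixtures.

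At a point with height $f$, slope $s$, and log-odds $m=z+sf$, draw $\langle\xi,n\rangle=s+\eta$. Here $\eta\in[-1/M,1/M]$ has density proportional to $c(m+\eta f)$. Draw the other coordinates of $\xi$ as independent standard Gaussians. The density cancels the factor $1/c$ in Eq. 3, so the mean gradient is exactly $(1,sn)/\bar c$, where $\bar c$ is the uniform average of $c(m+\eta f)$.

Since $|\eta f|\le1$ and $|c'|\le c$, we have $\bar c\le3c(m)$. The path still takes time $o(T)$. For the same reason, the density of $\eta$ is at most $4M$. The density of the mixture relative to $d_0$ is therefore at most

$$4M\sqrt{2\pi}\,e^{(S+1)^2/2}=T^{\nu'+o(1)}\le B$$

for large $T$. At the endpoint in Eq. 17,

$$\ell(T)\ge z-\frac{f^2}2=\Big(1+\beta-\frac{\beta^2}{4\nu'}+o(1)\Big)\log T=\big(\alpha(\nu')+o(1)\big)\log T.$$

Letting $\nu'\uparrow\nu$ completes the proof. ∎
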